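# Exact Error Exponents for Randomly Sampled Signals with Log-Convex Spectra, and a Limit on Spline Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spline smoothing compensation turns a causal model of an irregularly sampled sequence, such as an ODE-RNN, into an interpolator by adding a piecewise polynomial to its output. We determine how accurate such an interpolator can be on a class of very smooth signals, and how accurate any interpolator can be. The signal has spectral density $e^{-2mV(|\omega|)}$, where $V$ is concave and at least $\log\omega$ minus a constant. Readings may be noisy, and the sampling patterns in unit time cells are i.i.d. As $m\to\infty$, we find the exact exponential rate of every positive moment of the optimal linear error variance, both causal and two-sided. The rate is a Kolmogorov–Szegő integral in which frequency is replaced by an explicit transform of the law of the number of samples per cell. For stationary Gaussian signals in this class and for integrated Brownian motion, if cells can be empty, compensation of degree $o(m)$ does not improve on the causal rate. For $(m-1)$-fold integrated Brownian motion read without noise at Poisson times, every causal model with cubic output compensation is exponentially worse than the ordinary spline of degree $2m-1$.

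## 1 Introduction

Continuous-time recurrent models are a standard tool for irregularly sampled time series. An ODE-RNN follows a learned differential equation between observations and updates its state when one arrives (Rubanova et al., 2019; De Brouwer et al., 2019). Its output is causal, and it jumps.

Shi et al. (2020) remove the jumps with *cubic spline smoothing compensation* (CSSC), which adds a cubic polynomial on each observation interval. They bound the resulting error through the fourth derivative of the ODE-RNN's residual, following Hall & Meyer (1976). However, that bound does not say how small the residual of a causal model can be. It leaves open whether a well-trained causal model with a polynomial correction can approach the best interpolator.

Answering this requires the optimal causal and two-sided errors. On a regular grid they are given by the classical formulas of Szegő (1920) and Kolmogorov (1941). Those formulas use the shift invariance of the grid, which a realization of random sampling times does not have.

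We prove a counterpart for random sampling, at the level of the exponential rate. It applies to spectral densities $e^{-2mV}$ with $V$ concave and $V\ge\log\omega-C$, to sampling that is i.i.d. across time cells, and in the limit $m\to\infty$ (Theorem 1). We then show that, for stationary Gaussian signals in this class or integrated Brownian motion, and when cells can be empty, compensation of degree $o(m)$ is confined to the causal rate (Theorem 2). This holds whatever the size or training of the causal model.

For example, let $(m-1)$-fold integrated Brownian motion be read without noise at Poisson times of rate $\lambda$. Up to factors $e^{o(m)}$, the spline of degree $2m-1$ has mean squared error $(\gamma\lambda)^{-2m}$ with $\gamma\approx1.20$. A regular grid gives $\gamma=\pi$. The best causal model with cubic compensation gives $\gamma\approx0.362$.

## 2 Related Work

Optimal interpolation on regular grids is analyzed by Fourier methods (Stein, 1999; Zaytsev et al., 2018). Splines are the optimal estimators for integrated Brownian motion (Wahba, 1990).

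For random designs, much of the literature fixes the smoothness and finds the order of convergence. Tuo & Wang (2019) treat Matérn kriging. Krieg & Sonnleitner (2024) characterize when random points have the optimal order for Sobolev functions. These results leave the dependence of the constant on the smoothness undetermined. Sollich & Halees (2002) give approximations and bounds for Gaussian process learning curves. Sinopoli et al. (2004) bound the mean covariance of a Kalman filter with missing observations. We know of no earlier formula for the exponents in Theorem 1 for general concave $V$, or for splines.

Another line of work studies the stability of random sampling through Vandermonde matrices (Bass & Gröchenig, 2005; Nordio et al., 2007; Tucci & Whiting, 2012). It shows, by proof and by simulation, how strongly the sampling pattern affects conditioning.

Our tools are classical. Jensen's formula also underlies Szegő's theorem. Contour integrals and logarithmic potentials are standard in interpolation (Saff & Totik, 1997; Platte & Driscoll, 2005). Conformal maps with one prescribed boundary coordinate appear in Gross (2019). We also use polarization (Brock & Solynin, 2000) and the approximation of subharmonic functions by $m^{-1}\log|h|$ (Demailly, 1992). The contribution is to combine them so that the optimization over all fluctuations of the sampling density can be solved exactly.

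## 3 Methods

We first define the estimation problem (Sec. 3.1) and the compensated models (Sec. 3.2). We then state the error exponents (Sec. 3.3) and the limit on compensation (Sec. 3.4).

### 3.1 Problem Definition

**Sampling.** Let $T_j$, $j\in\mathbb Z$, be i.i.d. finite subsets of $(0,1)$. Write $N_j=\#T_j$ and $N=N_0$, and assume $\lambda=\mathbb EN\in(0,\infty)$. With $\xi$ independent and uniform on $[0,1)$, the sampling times form the stationary set
$$T=\bigcup_j\,(j-\xi+T_j).$$
We call $C_j=(j-\xi,\,j+1-\xi)$ the $j$-th *cell*. This covers Poisson sampling, regular and jittered grids, and grids whose points or blocks are deleted independently. Put
$$\psi(g)=-\log\mathbb Ee^{-gN},\qquad g\ge0 .$$
This function is concave, with $\psi(0)=0$ and $0<\psi'\le\lambda$.

**Signal.** Throughout, we assume that
$$V:(0,\infty)\to\mathbb R\ \text{ is concave},\qquad V(\omega)\ge\log\omega-C\ \text{ for all }\omega>0. \tag{1}$$
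Then $V$ is strictly increasing. Fix $b\in(V(0+),\infty]$. For an integer $m\ge1$, the spectral density and the noise level are
$$S(\omega)=e^{-2mV(|\omega|)},\qquad \sigma=e^{-mb}.$$
The case $b=\infty$ is noiseless. Write $W=\min(V,b)$.

**Error.** For a finitely supported measure $\mu$ with masses $\mu_t$, let $\hat\mu(\omega)=\sum_t\mu_te^{-i\omega t}$ and
$$Q(\mu)=\int_{\mathbb R}|\hat\mu|^2S\,d\omega+\sigma^2\sum_t|\mu_t|^2 .$$
For a set $E\not\ni0$, let $v(E)$ be the infimum of $Q(\mu)$ over real $\mu$ with $\mu_0=1$ and finite support in $E\cup\{0\}$. This is the least mean squared error of a linear prediction of a held-out reading at time $0$ from readings on $E$. The causal and two-sided errors are
$$v^\star=v(T\cap A^\star),\qquad A^\to=(-\infty,0),\quad A^\leftrightarrow=\mathbb R .$$

In the following two *Gaussian models*, nonlinear rules do no better. A reading is $\tilde x(t)=x(t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and $x$ is independent of $T$.

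1. **Stationary signals.** Here $V(0+)>-\infty$, and $x$ is centered Gaussian with covariance $\int e^{i\omega t}S\,d\omega$.
2. **Integrated Brownian motion.** Here $V=\log$, and $x^{(m)}$ is white noise of intensity $2\pi$. Errors are taken in the worst case over an added polynomial of degree less than $m$. On a finite set of at least $m$ samples, the optimal rule is the natural interpolating or smoothing spline of degree $2m-1$ (Wahba, 1990).

### 3.2 Background of Spline Compensation

A *compensated model of degree $d$* is an estimator $\hat o=o+c$ with two properties.

1. The value $o(t)$ is a measurable function of $t$, of $T$, of independent randomness such as a training set, and of the readings at times at most $t+d$.
2. Between consecutive samples, $c$ is a polynomial of degree at most $d$. Its coefficients may depend on all the readings, and even on $x$.

An ODE-RNN with CSSC at its output is such a model with $d=3$, and it does not use the permitted look-ahead. The risk on a bounded time window $J$ is
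$$\mathcal R(\hat o)=\sigma^2+\frac1{|J|}\int_J\mathbb E\,(x(t)-\hat o(t))^2\,dt .$$

### 3.3 Interpolation Error Exponents

For $q>0$ and $0<s<\pi$, define the *effective frequencies*
$$\Omega_q^\to(s)=\int_0^\infty\psi'(2qg)\,\frac{\sin s}{\cosh g+\cos s}\,dg,\qquad 
\Omega_q^\leftrightarrow(s)=\Omega_q^\to(s)+\Omega_q^\to(\pi-s). \tag{2}$$
They depend on the sampling only through the law of $N$, and they do not depend on the signal.

**Theorem 1.** *In the setting of Sec. 3.1, for every $q>0$ and $\star\in\{\to,\leftrightarrow\}$,*
$$\lim_{m\to\infty}-\frac1{2qm}\log\mathbb E\,(v^\star)^q=\mathcal E_q^\star:=\frac1\pi\int_0^\pi W\big(\Omega_q^\star(s)\big)\,ds . \tag{3}$$

The proof is in Appx. A and B. For the noiseless mean squared error, (3) reads
$$\mathbb Ev^\star=\exp\Big(\frac1\pi\int_0^\pi\log S\big(\Omega_1^\star(s)\big)\,ds+o(m)\Big).$$

**Reduction to the classical formula.** The kernel in (2) has integral $s$ over $g>0$. If $N$ is constant, then $\psi'=\lambda$, so $\Omega_q^\to(s)=\lambda s$ and $\Omega_q^\leftrightarrow=\pi\lambda$. The causal exponent is then the average of $W$ over the Nyquist band, as in the Kolmogorov–Szegő formula. The two-sided exponent is the value of $W$ at the Nyquist frequency. In particular, jitter within cells costs nothing at this scale.

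In general there is $c_0>0$ such that
$$c_0\sin s\le\Omega_q^\star(s)\le\pi\lambda, \tag{4}$$
so the integral in (3) is finite.

**The effect of rare patterns.** If $N$ is not constant, then $\psi'$ is strictly decreasing. Without noise, $\mathcal E_q^\star$ is therefore strictly decreasing in $q$. Markov's inequality with $q=1/2$ shows that the event $v^\star\ge\frac12\mathbb Ev^\star$ is exponentially rare. Yet this event carries at least half of the mean squared error.

### 3.4 The Limit of Compensation

**Theorem 2.** *Consider either Gaussian model of Sec. 3.1, and suppose $\mathbb P(N=0)>0$. Let $d=d(m)=o(m)$, and let the window satisfy $|J|\ge2d+2$. Then*
$$\inf_{\hat o}\mathcal R(\hat o)=\exp\big(-2m\,\mathcal E_1^\to+o(m)\big),$$
*where the infimum is over compensated models of degree $d$. Moreover, $\mathcal E_1^\to<\mathcal E_1^\leftrightarrow$.*

The proof is in Appx. C. The condition $d=o(m)$ cannot be relaxed to $d=O(m)$. For integrated Brownian motion, the choice $o=0$ with a spline $c$ of degree $2m-1$ attains the two-sided exponent.

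## 4 Examples

For Poisson sampling, $\psi'(g)=\lambda e^{-g}$. The kernel in (2) equals $2\sum_{n\ge1}(-1)^{n-1}e^{-ng}\sin ns$. Hence $\Omega_1^\star=\lambda\kappa^\star$, where
$$\begin{aligned}
\kappa^\to(s)&=s\cos2s+2\sin s-2\sin2s\,\log\big(2\cos\tfrac s2\big),\\
\kappa^\leftrightarrow(s)&=\pi\cos2s+4\sin s+2\sin2s\,\log\tan\tfrac s2 .
\end{aligned}$$

### 4.1 Splines of High Degree

Taking $V=\log$ in Theorems 1 and 2 gives the following.

**Corollary 3.** *For integrated Brownian motion read without noise at Poisson times of fixed rate $\lambda$,*
$$\mathbb Ev^\star=(\gamma^\star\lambda)^{-2m}e^{o(m)},\qquad\gamma^\star=\exp\Big(\frac1\pi\int_0^\pi\log\kappa^\star(s)\,ds\Big).$$
*On windows of length at least $8$, every compensated model of degree $3$ has risk at least $(\gamma^\leftrightarrow/\gamma^\to)^{2m}e^{-o(m)}\,\mathbb Ev^\leftrightarrow$.*

Numerical quadrature gives $\gamma^\to\approx0.362$, $\gamma^\leftrightarrow\approx1.20$ and $(\gamma^\leftrightarrow/\gamma^\to)^2\approx11$.

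### 4.2 A Fixed Signal Sampled Densely

**Corollary 4.** *Let $x$ be a fixed centered stationary Gaussian process. Suppose its spectral density is continuous and positive, with $-\log S(\omega)\sim|\omega|^\alpha$ at infinity for some $0<\alpha\le1$. For noiseless Poisson sampling of rate $\lambda\to\infty$,*
$$-\log\mathbb Ev^\star\sim\frac{\lambda^\alpha}{\pi}\int_0^\pi\kappa^\star(s)^\alpha\,ds .$$
*On a fixed window, the best causal model with compensation of degree $o(\lambda^\alpha)$ has the same logarithmic asymptotics as $\mathbb Ev^\to$.*

The proof is in Appx. C. For the covariance $1/(1+t^2)$ we have $\alpha=1$, and the two exponents are $2\lambda/\pi$ and $4\lambda/\pi$. On this signal, any ODE-RNN with CSSC at its output asymptotically needs at least twice the sampling rate of the optimal interpolator to reach the same error.

*Table 1: Noiseless mean squared error, to leading exponential order. In the Poisson rows, the causal entry is also the optimum with cubic compensation.*

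| Signal | Sampling | Causal | Two-sided |
|---|---|---|---|
| Integrated Brownian motion, $m\to\infty$ | grid | $(\pi\lambda/e)^{-2m}$ | $(\pi\lambda)^{-2m}$ |
| | Poisson | $(\gamma^\to\lambda)^{-2m}$ | $(\gamma^\leftrightarrow\lambda)^{-2m}$ |
| Covariance $1/(1+t^2)$, $\lambda\to\infty$ | grid | $e^{-\pi\lambda/2}$ | $e^{-\pi\lambda}$ |
| | Poisson | $e^{-2\lambda/\pi}$ | $e^{-4\lambda/\pi}$ |

## 5 Discussion

**Limitations.** The results give leading exponential rates only. They do not count against CSSC at low smoothness: for integrated Brownian motion with $m=2$, a cubic correction can be optimal. Concavity of $V$ excludes band-limited and squared exponential spectra. Theorem 2 concerns compensation of the output, and does not cover hidden CSSC with a nonlinear readout.

**Future work.** The causal formula is linear in $W$, and it is natural to ask whether it holds for all increasing $V$. We have not proved this. The exponent for compensation degree or look-ahead proportional to $m$ also remains open.

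## 6 Conclusion

For log-convex spectra satisfying (1) and sampling that is i.i.d. across cells, the optimal error exponents follow from the classical formulas by one explicit change of frequency. In the Gaussian models, when cells can be empty, a low-degree correction of a causal output recovers none of the exponential advantage of two-sided interpolation.

## A Proof of the Lower Bound on the Error

Fix $q$ and $\star$, and drop them from $A$, $\Omega$, $\mathcal E$ and $v$. Constants $C$ do not depend on $m$. We give two lemmas and then the proof.

Let $y\ge0$ be a bounded measurable function on $(0,\pi)$ that is not almost everywhere zero. On the unit disc define
$$z_y(\zeta)=\frac2\pi\int_0^\pi\frac{\zeta\sin s}{1-2\zeta\cos s+\zeta^2}\,y(s)\,ds. \tag{5}$$
The kernel equals $\sum_{n\ge1}\zeta^n\sin ns$. So $z_y$ is the holomorphic function that vanishes at $0$ and whose imaginary part is the Poisson integral of the odd extension of $y$. It is real exactly on $(-1,1)$, and differentiating (5) gives $z_y'>0$ there.

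Define $G$ on $\mathbb R$ by $G(z_y(r))=\log(1/|r|)$ for $-1<r<1$, and $G=0$ elsewhere. On each half-line, $G$ is nonincreasing in $|t|$. Near $0$ we have $G(t)=\log(1/|t|)+O(1)$.

**Lemma 5.** $\displaystyle\int_A\psi(2qG(t))\,dt=\frac{2q}\pi\int_0^\pi\Omega(s)\,y(s)\,ds.$

*Proof.* By (5), the set $\{t<0:G(t)>g\}$ has length
$$-z_y(-e^{-g})=\frac1\pi\int_0^\pi\frac{\sin s}{\cosh g+\cos s}\,y(s)\,ds .$$
On the positive half-line the same holds with $\pi-s$ in the kernel. Multiply by $2q\psi'(2qg)$ and integrate over $g>0$. ∎

**Lemma 6.** *Let $\varepsilon>0$. Let $y_0\ge0$ and $\beta$ be step functions on $(0,\pi)$ with*
$$W(\omega)\le\omega y_0(s)+\beta(s)\quad\text{for all }\omega>0\text{ and all }s. \tag{6}$$
*Let $G$ correspond to $y=y_0+\varepsilon$. Put $\bar\beta=\frac1\pi\int_0^\pi\beta$ and $k(t)=\frac1\pi\int_0^\pi|mz_y(e^{is})-t|^{-2}ds$. Then, for $m\ge1/\varepsilon$ and every countable $E\not\ni0$,*
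$$v(E)\ge\frac{\exp\big(-2m\bar\beta-2\sum_{t\in E}G(t/m)\big)}{Cm^2\big(1+\sum_{t\in E}k(t)\big)} . \tag{7}$$

*Proof.* Let $\mu$ be admissible for $v(E)$, with $Q(\mu)<\infty$. Put $R(z)=\sum_t\mu_t/(z-t)$. Let $\omega_b$ solve $V(\omega_b)=b$. For $\operatorname{Im}z>0$,
$$R(z)=-i\int_0^{\omega_b}e^{i\omega z}\hat\mu(\omega)\,d\omega+\sum_t\mu_t\frac{e^{i\omega_b(z-t)}}{z-t}.$$
If $b=\infty$, take $\omega_b=\infty$ and omit the last sum.

Let $\operatorname{Im}z=my(s)$. By (6), $V(\omega)-\omega y(s)\le\beta(s)-\varepsilon\omega$ for $\omega\le\omega_b$. Applying Cauchy–Schwarz to each term gives
$$|R(z)|^2\le Q(\mu)\,e^{2m\beta(s)}\Big(1+2\sum_{t\in E\cup\{0\}}|z-t|^{-2}\Big). \tag{8}$$

Since $y$ is a positive step function, $z_y$ extends continuously from the closed disc to the Riemann sphere. It equals $\infty$ at the jumps of the odd extension of $y$, and it is nonreal elsewhere on the circle. Hence
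$$F(\zeta)=\zeta\,R(mz_y(\zeta))$$
is meromorphic in the disc and continuous up to the circle. Its poles are simple and lie at real points $r\ne0$ with $mz_y(r)\in E$. Also $F(0)=1/(mz_y'(0))$ and $|F(\bar\zeta)|=|F(\zeta)|$. Jensen's formula gives
$$\log|F(0)|\le\frac1\pi\int_0^\pi\log|F(e^{is})|\,ds+\sum_{t\in E}G(t/m).$$
Insert (8), use the concavity of the logarithm and $k(0)\le1$, and take the infimum over $\mu$. ∎

**Proof of the lower bound in Theorem 1.** The function $W$ is a decreasing limit of minima of finitely many tangent lines, and $\Omega$ is bounded and continuous. We can therefore choose step functions satisfying (6) and
$$\frac1\pi\int_0^\pi(\Omega y_0+\beta)\,ds\le\mathcal E+\varepsilon .$$
We apply Lemma 6 to $E=T\cap A$.

For a small $\gamma>0$, let $\mathcal B$ be the event that $C_{-1},C_0,C_1$ contain at most $1/\gamma$ samples, none within $\gamma$ of $0$. This event has positive probability. On it, these three cells contribute $O(\log m)$ to $\sum G(t/m)$.

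For $|j|\ge2$, put $g_j=G\big(\operatorname{sgn}(j)(|j|-1)/m\big)$ if $C_j\subset A$, and $g_j=0$ otherwise. Cell $j$ contributes at most $N_jg_j$. By independence and the monotonicity of $G$,
$$\mathbb E\exp\Big(-2q\sum_{|j|\ge2}N_jg_j\Big)=\exp\Big(-\sum_{|j|\ge2}\psi(2qg_j)\Big)\ge\exp\Big(-m\int_A\psi(2qG)\Big).$$

It remains to control the denominator of (7). Since $\operatorname{Im}mz_y(e^{is})\ge1$, the numbers $k_j=\sup_{|t-j|\le1}k(t)$ satisfy $\sum_jk_j\le C$. Condition on $\mathcal B$ and reweight the law by $\exp(-2q\sum N_jg_j)$. Under the new law, $N_j$ has mean $\psi'(2qg_j)\le\lambda$ for $|j|\ge2$. By Markov's inequality, $\sum_jN_jk_j\le C$ with probability at least $1/2$ under that law.

Combining these facts with Lemma 5 and (4),
$$\mathbb Ev^q\ge m^{-C}\exp\Big(-\frac{2qm}\pi\int_0^\pi(\beta+\Omega y)\Big)\ge m^{-C}e^{-2qm(\mathcal E+\varepsilon+\pi\lambda\varepsilon)}$$
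for large $m$. Let $\varepsilon\to0$. ∎

## B Proof of the Upper Bound on the Error

We attach an obstacle problem to each possible sampling density. Its value at $0$ will bound the error. Lemma 8 shows that a large value requires an improbable density.

Write $z=t+iy$ and $\Sigma=\{|y|<Y\}$. Let $\Lambda$ be continuous and nondecreasing on $[0,Y]$. We regard a bounded function $\rho\ge0$ on $\mathbb R$ as the measure $\rho\,dt$ on the real axis. Its Green potential $p$ in $\Sigma$ is bounded and continuous, and $\Delta p=-2\pi\rho$.

The least superharmonic majorant of a bounded continuous function is continuous, and it is harmonic where it exceeds that function (Heinonen et al., 1993, Ch. 8). Define $u_\rho$ so that $u_\rho+p$ is this majorant for $\Lambda(|y|)+p$. Since $\Lambda(Y)+p$ is one superharmonic majorant,
$$\Lambda(|y|)\le u_\rho\le\Lambda(Y),\qquad\Delta u_\rho\le2\pi\rho,\qquad\Delta u_\rho=2\pi\rho\ \text{ on }\{u_\rho>\Lambda(|y|)\}. \tag{9}$$
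The function $u_\rho$ is even in $y$. We extend it by the constant $\Lambda(Y)$ outside $\Sigma$. The extension is continuous and still satisfies $\Delta u_\rho\le2\pi\rho$.

**Lemma 7.** *Let a prime denote reflection in a vertical line, and let $H$ be one closed side of that line. Let $\tilde\rho$ equal $\min(\rho,\rho')$ on $H$ and $\max(\rho,\rho')$ off $H$. Then $\max(u_\rho,u_\rho')\le u_{\tilde\rho}$ on $H$.*

*Proof.* On $\Sigma$, put $a=u_\rho-\Lambda(|y|)\ge0$ and $\tilde a=u_{\tilde\rho}-\Lambda(|y|)\ge0$. On $H\cap\Sigma$ define
$$w=\max\big(0,\ a-\tilde a,\ a'-\tilde a,\ a+a'-\tilde a-\tilde a'\big),$$
and extend $w$ by reflection. At each point where $w>0$, we exhibit a locally subharmonic function that touches $w$ from below. Consider first an interior point of $H$.

- If $w=a-\tilde a$, then $a>0$. By (9), $\Delta(a-\tilde a)\ge2\pi(\rho-\tilde\rho)\ge0$ nearby.
- If $w=a'-\tilde a$, the same argument applies with $\rho'$.
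- Otherwise the last entry exceeds both of these, so $a>\tilde a'\ge0$ and $a'>\tilde a'\ge0$. Its Laplacian nearby is at least $2\pi(\rho+\rho'-\tilde\rho-\tilde\rho')=0$.

At a point of the line where $w>0$, the last entry is the maximum and $a=a'>0$. This entry is invariant under reflection, so it touches $w$ from below on both sides.

Thus $w$ is bounded and subharmonic in $\Sigma$, and it vanishes on $\partial\Sigma$. The maximum principle for a strip gives $w=0$. ∎

A *profile* of mesh $\eta$ is a function $\rho:\mathbb R\to[0,\lambda]$ that is constant on each interval $(j\eta,(j+1)\eta)$, vanishes off $A$, and equals $\lambda$ on $A$ outside a bounded set. Define
$$I(r)=\sup_{g\ge0}\big(\psi(g)-rg\big),\qquad\widetilde W(\omega)=\min_{0\le y\le Y}\big(\omega y-\Lambda(y)\big),\qquad\widetilde{\mathcal E}=\frac1\pi\int_0^\pi\widetilde W(\Omega(s))\,ds .$$
Note that $I\ge0$ and $I(\lambda)=0$.

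**Lemma 8.** *Every profile satisfies $\displaystyle2q\,u_\rho(0)\le\int_AI(\rho)\,dt-2q\widetilde{\mathcal E}$.*

*Proof.* **Sorting.** Halve the mesh intervals in $A$. Order the halves by distance from $0$, putting the right one first in a tie. Suppose an earlier half has a larger value than a later one. Apply Lemma 7 to the reflection that exchanges them, with $H$ the side of the earlier one.

Then $0\in H$. In every mirror pair within $A$, the member in $H$ is the earlier one. Pairs that meet the complement of $A$ are unchanged. So this step preserves $\int_AI(\rho)$ and does not decrease $u_\rho(0)$.

Each step permutes a fixed finite initial list of values and decreases it lexicographically, so the process stops. We may therefore assume the following.

- In the causal case, $\rho$ is nonincreasing on $\mathbb R$.
- In the two-sided case, $\rho$ is even and nondecreasing in $|t|$. It is even because each value below $\lambda$ occupies an even number of halves.

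**The non-contact set.** Put $a=u_\rho-\Lambda(|y|)$. In the causal case, $\tilde\rho=\rho$ whenever $H$ is a right half-plane. In the two-sided case, $\tilde\rho=\rho$ whenever $0\in H$. Lemma 7 now shows that $a$ is nondecreasing in $t$ in the first case and nonincreasing in $|t|$ in the second. Hence every point outside $\{z\in\Sigma:a>0\}$ is joined to infinity by a horizontal ray outside that set. All components of the set are therefore simply connected.

If $a(0)=0$, then $u_\rho(0)=\Lambda(0)\le-\widetilde{\mathcal E}$ and we are done. Otherwise let $\mathcal D$ be the component containing $0$. It is symmetric about the real axis.

Take the Riemann map onto $\mathcal D$ with value $0$ and positive derivative at $0$. Its imaginary part is bounded, odd, and positive in the upper half-disc. So it equals $z_y$ for some function $y$ with $0\le y(s)\le Y$. It belongs to the Hardy space $H^2$, and so has finite radial limits almost everywhere. These lie on $\partial\mathcal D$, where $a=0$.

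**Evaluation.** By (9), $u_\rho\circ z_y$ is bounded and subharmonic, and its Riesz measure is the pullback of $\rho$. Jensen's formula on circles of radius tending to $1$ gives
$$u_\rho(0)=\frac1\pi\int_0^\pi\Lambda(y(s))\,ds-\int_AG\rho\,dt .$$
By the definition of $I$, we have $2qG\rho\ge\psi(2qG)-I(\rho)$. Lemma 5 then yields
$$2q\,u_\rho(0)\le\int_AI(\rho)-\frac{2q}\pi\int_0^\pi\big(\Omega y-\Lambda(y)\big)\,ds\le\int_AI(\rho)-2q\widetilde{\mathcal E}.\qquad∎$$

**Lemma 9** (Ohsawa & Takegoshi, 1987). *Let $D\ni0$ be a bounded plane domain, and let $\varphi$ be continuous and subharmonic on $D$. For each $m$ there is a holomorphic function $h$ on $D$ with $h(0)=e^{m\varphi(0)}$ and $\int_D|h|^2e^{-2m\varphi}\le C_D$.*

By the mean value inequality, for each $\varepsilon>0$ we then have $|h|\le e^{m(\varphi+\varepsilon)}$ on any fixed compact subset of $D$, once $m$ is large.

**Lemma 10.** *Let $\mathcal L$ be Lagrange interpolation at $m$ real nodes that are $\delta/m$-separated, with basis polynomials $\ell_j$. Suppose all nodes are within distance $r\ge\delta$ of $z=t+iy$. Then $f_\omega(z)=e^{-im\omega z}$ satisfies*
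$$|f_\omega(z)-\mathcal Lf_\omega(z)|\le(e|\omega|r)^me^{m|\omega y|},\qquad\text{and}\qquad\sum_j|\ell_j(z)|\le(2er/\delta)^m .$$

*Proof.* The first bound follows from the Hermite–Genocchi formula and $m^m/m!\le e^m$. For the second, order the nodes and sum the bounds $|\ell_j(z)|\le(mr/\delta)^{m-1}/((j-1)!\,(m-j)!)$. ∎

**Proof of the upper bound in Theorem 1.**

**Step 1: Reductions.** Adding a constant to $V$ and $b$, we may assume $V\ge\log\omega$. We may also assume $b<\infty$. Indeed, replacing $b=\infty$ by $V(\pi\lambda)$ increases $v$ and, by (4), leaves $\mathcal E$ unchanged.

Next, empty every cell in which two samples, or a sample and an endpoint, are closer than $\delta$. This increases $v$. As $\delta\to0$, the new $\psi'$ converges pointwise to the old one and stays at most $\lambda$, and (4) holds uniformly. So the new $\mathcal E$ converges to the old one. We may therefore assume that every cell is $\delta$-separated in this sense.

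Write $\|\mu\|=\sum|\mu_t|$. Suppose a complex measure $\mu$, with $\mu_0=1$ and finite support in $(T\cap A)\cup\{0\}$, satisfies
$$\|\mu\|\le Ke^{mb},\qquad|\hat\mu(\omega)|\le Ke^{mV(|\omega|)}\ \text{ whenever }V(|\omega|)<b. \tag{10}$$
Then $|\hat\mu|^2S\le K^2\min\big(1,(e^b/|\omega|)^{2m}\big)$. Since $S$ is even, taking the real part of $\mu$ does not increase $Q$. So (10) implies $v\le CK^2$.

From now on we divide time by $m$, so that $\hat\mu(\omega)=\mu(f_\omega)$.

**Step 2: Very sparse patterns.** Let $\mathcal L$ interpolate at the last $m$ samples before $0$, and let $-\tau$ be the earliest of them. If $\tau\ge1$, apply Lemma 10 and (10) to $\mu(f)=f(0)-\mathcal Lf(0)$. This gives $v\le(C\tau)^{2m}$.

For integers $k\ge1$, Chernoff's bound gives $\mathbb P(\tau>k)\le e^{m-(km-1)\psi(1)}$. Summing over $k\ge\lfloor Y\rfloor$, we obtain, for every sufficiently large constant $Y$,
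$$\mathbb E[v^q;\,\tau>Y]\le e^{-2qm\mathcal E}. \tag{11}$$

**Step 3: The obstacle.** Fix $\varepsilon>0$. We choose $Y$, then $L$, then $\eta$, and finally let $m\to\infty$. Put $\theta=Y^{-2/3}$ and
$$\Lambda(y)=\inf_{\omega>0}\big(\omega y-W(\omega)\big)+2\theta y .$$
This function is continuous and nondecreasing, and $\Lambda(y)\ge2\theta y-b$. We repeatedly use that $\theta Y=Y^{1/3}$ exceeds any fixed multiple of $\log Y$ when $Y$ is large.

For $\omega>4\theta$ we have $\widetilde W(\omega)\ge W(\omega-2\theta)\ge W(\omega/2)$. For all $\omega\ge0$ we have $\widetilde W(\omega)\ge-\Lambda(Y)\ge-4\theta Y$, as one sees by taking $\omega=\theta$ in the infimum. By (4), the set $\{\Omega\le4\theta\}$ has measure $O(\theta)$. Since $\theta^2Y\to0$, dominated convergence gives $\widetilde{\mathcal E}\ge\mathcal E-\varepsilon$ for large $Y$.

For a profile $\rho$, add a harmonic barrier:
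$$\tilde u=u_\rho+\varepsilon\cosh(t/Y)\cos(y/Y).$$
On $\overline\Sigma$ the added term is at least $\frac\varepsilon2\cosh(t/Y)$. Also $\log(|z|+Y)\le\log(2Y)+\log(1+|t|/Y)$ there. Choose $Y$ large and then an integer $L$ large. By (9), every profile then satisfies, on $\overline\Sigma$,
$$\begin{aligned}
&\tilde u\ge\Lambda(|y|)\ \text{ everywhere},\qquad\tilde u\ge\Lambda(Y)\ \text{ if }|t|\ge L-2,\\
&\tilde u\ge\tfrac32\theta Y+\log(|z|+Y)\ \text{ if }|y|=Y\text{ or }|t|\ge L-2 .
\end{aligned}\tag{12}$$

**Step 4: The profile of the samples.** Let $1/\eta$ be an integer and put $n=\lfloor m\eta\rfloor-1$. In each mesh interval within $A\cap[-L,L]$, take the first $n$ whole rescaled cells. If they contain $M$ samples, retain $\min(M,\lfloor\lambda n\rfloor)$ of them. On that interval, let $\rho$ be $\min(M/n,\lambda)$ rounded up to a multiple of $\lambda\eta$. Put $\rho=\lambda$ on the rest of $A$.

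The random profile ranges over a finite set that does not depend on $m$. By independence and Chernoff's bound,
$$\mathbb P(\text{the profile is }\rho)\le\exp\Big(-\frac n\eta\int_AI(\rho)\Big). \tag{13}$$

Let $X$ consist of $0$ and the retained samples. This set is $\delta/m$-separated. Put
$$P(z)=\prod_{t\in X}(z-t),\qquad U(z)=\int_{-L}^L\log|z-t|\,\rho(t)\,dt .$$
We claim that, for small $\eta$ and large $m$, uniformly in the samples,
$$\Big|\frac1m\log\frac{|P(z)|}{\operatorname{dist}(z,X)}-U(z)\Big|\le\varepsilon\quad\text{on }[-L,L]\times[-Y,Y]. \tag{14}$$
At points of $X$ the quotient means $|P'(z)|$.

To prove this, replace $\log|z-t|$ by $\log\max(|z-t|,\gamma)$ in both terms. This changes $U$ by at most $2\lambda\gamma$. The first term omits the node nearest to $z$, so by separation it changes by at most
$$\frac2m\sum_{k\ge1}\log^+\frac{2\gamma m}{k\delta}\le\frac{4\gamma}\delta .$$
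For fixed $\gamma$, the truncated kernel is bounded and Lipschitz. Each mesh interval contains $m\eta(\rho+O(\eta))+O(1)$ nodes. So the truncated terms differ by $O(\eta)+o(1)$. Choosing $\gamma$ and then $\eta$ small proves (14).

**Step 5: The estimator.** Assume $\tau\le Y$. The function $\varphi=U-\tilde u$ is continuous and subharmonic on $(-L,L)\times(-2Y,2Y)$. Take $h$ from Lemma 9, and put
$$R(z)=\frac{P'(0)}{h(0)}\,\frac{h(z)}{P(z)},\qquad K=e^{m(u_\rho(0)+5\varepsilon)} .$$
The residue of $R$ at $0$ is $1$. By (14), for $|t|\le L-1$ and $|y|\le Y$,
$$|R(z)|\operatorname{dist}(z,X)\le Ke^{-m\varepsilon}e^{-m\tilde u(z)} . \tag{15}$$

Choose a rescaled cell endpoint in each of $[-L+1,-L+2]$ and $[L-2,L-1]$. Let $\Gamma_y$ be the boundary of the rectangle with vertical sides through these points and horizontal sides at heights $\pm y$. For $\delta/m\le y\le Y$, this contour is at distance at least $\delta/m$ from $X$.

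Let $\mu_1$ be the measure whose masses are the residues of $R$ inside these contours. For large $m$, the residue theorem and (15) give, for every entire $f$,
$$\|\mu_1\|\le Ke^{mb},\qquad|\mu_1(f)|\le K\max_{\Gamma_y}|f|e^{-m\tilde u}. \tag{16}$$
Define $\mu_2(f)=\mu_1(\mathcal Lf)$ and $\mu=\mu_1-\mu_2$. Then $\mu$ has mass $1$ at $0$, and its other masses lie at samples in $A$.

**Step 6: Its error.** The masses of $\mu_2$ are the numbers $\mu_1(\ell_j)$. Apply (16) on $\Gamma_Y$ to a combination of the $\ell_j$ with unimodular coefficients. By (12) and Lemma 10 with $r=|z|+Y$,
$$\|\mu_2\|\le K(2e/\delta)^me^{-3m\theta Y/2}\le K\theta^m .$$
Since $\theta\le e^b$ for large $Y$, we get $\|\mu\|\le2Ke^{mb}$.

For $|\omega|\le\theta$, the same contour gives
$$|\mu(f_\omega)|=|\mu_1(f_\omega-\mathcal Lf_\omega)|\le K(e|\omega|)^me^{-m\theta Y/2}\le K|\omega|^m\le Ke^{mV(|\omega|)} .$$

Now let $|\omega|>\theta$ and $V(|\omega|)<b$. Let $y$ be the right derivative of $V$ at $|\omega|$. By concavity and $V\ge\log$,
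$$0<V'(e^b+)\le y\le\frac{2\,(b+\log(2/\theta))}\theta\le Y .$$
The tangent line of slope $y$ lies above $W$, so $\Lambda(y)\ge|\omega|y-V(|\omega|)$. By (12), $\tilde u\ge\Lambda(y)$ on $\Gamma_y$. Hence (16) gives
$$|\mu_1(f_\omega)|\le Ke^{m(|\omega|y-\Lambda(y))}\le Ke^{mV(|\omega|)} .$$
Also $|\mu_2(f_\omega)|\le K\theta^m\le Ke^{mV(|\omega|)}$.

Thus (10) holds with $2K$ in place of $K$. On the event $\tau\le Y$, we conclude that
$$v\le Ce^{2m(u_\rho(0)+5\varepsilon)} .$$

**Step 7: Averaging.** Sum over the finitely many profiles. By (13), those with $\int_AI(\rho)=\infty$ have probability zero. For the others, $n/\eta=m+O(1)$, so (13) and Lemma 8 give
$$\mathbb E[v^q;\,\tau\le Y]\le C\sum_\rho\exp\Big(m\Big[2q\,u_\rho(0)+10q\varepsilon-\int_AI(\rho)\Big]\Big)\le Ce^{-2qm(\mathcal E-6\varepsilon)} .$$
Add (11) and let $\varepsilon\to0$. Together with Appx. A, this proves Theorem 1. ∎

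## C Proofs for Compensation and Dense Sampling

**Proof of Theorem 2.** Take $c=0$ and a causal linear rule whose error is within a factor $2$ of the infimum defining $v^\to$. By stationarity its risk is at most $2\mathbb Ev^\to$. Theorem 1 gives the upper bound.

For the lower bound, fix $t$ and suppose that $[t,t+2d+1]$ contains no sample. Introduce held-out readings $\tilde x(t),\dots,\tilde x(t+d+1)$, and put
$$D_t=\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j\big(\tilde x(t+j)-\hat o(t+j)\big).$$
This finite difference annihilates $c$. Each $o(t+j)$ uses only readings taken before $t$. Therefore $D_t$ is the error of an estimate of $\tilde x(t)$ from those readings and from $\tilde x(t+1),\dots,\tilde x(t+d+1)$. In the stationary model, it follows that
$$\mathbb E[D_t^2\mid T]\ge v\big(((T-t)\cap A^\to)\cup\{1,\dots,d+1\}\big).$$

By Cauchy–Schwarz, $D_t^2\le4^{d+1}\sum_j(\tilde x(t+j)-\hat o(t+j))^2$. Let $\mathcal B$ be the event that $C_{-1},\dots,C_{2d+1}$ are empty. Integrating over $t$ in the left half of $J$ and using the stationarity of $T$,
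$$2(d+2)\,4^{d+1}\,\mathcal R(\hat o)\ge\mathbb E\big[v\big((T\cap A^\to)\cup\{1,\dots,d+1\}\big);\,\mathcal B\big]. \tag{17}$$

For integrated Brownian motion, give the added polynomial independent $\mathcal N(0,\nu)$ coefficients. The worst-case risk is at least the resulting Bayes risk, and the argument applies with the Gaussian conditional variance in place of $v$. That variance increases to $v$ as $\nu\to\infty$. Indeed, a linear error functional of bounded variance has moments of order less than $m$ of size $O(\nu^{-1/2})$. These can be cancelled on $m$ fixed samples at vanishing cost. Monotone convergence gives (17) again.

Now repeat the proof in Appx. A with $q=1$, $\star=\,\to$ and this event $\mathcal B$, which is independent of the cells $j\le-2$. There are three changes.

- The probability of $\mathcal B$ is $\mathbb P(N=0)^{2d+3}=e^{-o(m)}$.
- The added points increase $\sum k(t)$ by at most $C$.
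- They increase $\sum G(t/m)$ by at most $m\int_0^{(d+1)/m}G=o(m)$.

So the right side of (17) is at least $\exp(-2m\mathcal E_1^\to-o(m))$. The factor on the left is $e^{o(m)}$, which proves the lower bound.

Finally, $\Omega_1^\leftrightarrow>\Omega_1^\to$ on $(0,\pi)$, and $\Omega_1^\to(s)\le\lambda s$. The function $W$ is nondecreasing, and it is strictly increasing near $0$ because $b>V(0+)$. Hence $\mathcal E_1^\to<\mathcal E_1^\leftrightarrow$. ∎

**Proof of Corollary 4.** Rescale time so that the Poisson rate is $1$. The spectral density becomes $\lambda S(\lambda\omega)$. For $0<\varepsilon<1$, put $m_+=\lceil(1+\varepsilon)\lambda^\alpha/2\rceil$ and $m_-=\lfloor(1-\varepsilon)\lambda^\alpha/2\rfloor$. By the assumptions on $S$,
$$C_\varepsilon^{-1}e^{-2m_+|\omega|^\alpha}\le S(\lambda\omega)\le C_\varepsilon e^{-2m_-|\omega|^\alpha}.$$
The noiseless error $v$ is monotone and homogeneous in the spectral density, and $V(\omega)=\omega^\alpha$ satisfies (1). Apply Theorem 1 to both bounds and let $\varepsilon\to0$.

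For the last assertion, (17) holds for any stationary Gaussian signal. The same comparison bounds its right side from below, and the choice $c=0$ gives the matching upper bound. ∎
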